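\documentclass{article}

\usepackage{amsmath,amssymb,latexsym}

\def\CC{\mathcal C} \def\FF{\mathcal F} \def\UU{\mathcal U}
\def\NNN{\mathbb N} \def\BBB{\mathbb B}
\def\KP{\mathit{KP}}

\newtheorem{nummer}{\hspace*{-0.33em}}[section]
\newenvironment{definition}{\begin{nummer}{\bf Definition.} \rm}{\end{nummer}}
\newenvironment{lemma}{\begin{nummer}{\bf Lemma.}}{\end{nummer}}
\newenvironment{theorem}{\begin{nummer}{\bf Theorem.}}{\end{nummer}}
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill$\Box$\par\vspace{2ex}}

\title{Can an Elegant Predictor Learn\\ Almost All Simple Sequences?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Legg proved that a computable predictor which learns every sequence of
Kolmogorov complexity at most $n$ needs $n-O(1)$ bits, and that
$n+O(\log n)$ bits are enough. His lower bound rests on one diagonal
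sequence for each predictor, so it leaves room for a short predictor
that learns almost all of these sequences. We show that there is no
such predictor. For a constant $c$, a constant fraction of the
sequences of complexity at most $n$ are learnt by no predictor of
$n-c$ bits or fewer. Indeed every such predictor has upper error
frequency~1 on each of them. On the other hand, one predictor of $n+c$
bits learns the whole class, which closes the logarithmic gap. The
hard sequences also resist randomised predictors, and a sound formal
system simpler than $n-O(1)$ bits cannot even prove the totality of a
predictor that learns one of them.
\end{abstract}

\section{Introduction}

Can a simple algorithm learn to predict almost everything?
Solomonoff's method learns every computable sequence
\cite{Solomonoff}, but it is not computable, and by Putnam's diagonal
argument no computable predictor can match it (see
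\cite{Sterkenburg}). Legg \cite{Legg} made the obstruction
quantitative. Let $\CC_n$ be the set of sequences of complexity at most
$n$. He showed that the simplest predictor which learns all of $\CC_n$
has complexity between $n-O(1)$ and $n+O(\log n)$, and that some
individual sequence in $\CC_n$ needs a predictor of complexity
$n-O(\log n)$. He also deduced an incompleteness theorem.

These are worst case statements. Padding the diagonal sequence shows
that a predictor of complexity $k$ misses a fraction
$2^{-k-O(\log n)}$ of $\CC_n$. For a predictor of a few thousand bits
this is negligible, and one might hope that an elegant predictor fails
only on a few contrived exceptions.

The closest other results do not settle the matter. Shen \cite{Shen}
proved that the simplest total function which eventually exceeds all
total functions of complexity at most $n$ has complexity $n+O(1)$.
This is again a worst case result. It also concerns plain complexity,
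whereas Legg's logarithmic term arises because his programs delimit
themselves. V'yugin \cite{Vyugin} gave a randomised algorithm whose
output, with high probability, escapes all computable forecasting
systems. Such an output is not computable, so it lies in no $\CC_n$.
More recently Leshem \cite{Leshem} showed that no computable
probabilistic predictor competes with all computable predictors on
every sequence. That result does not count the exceptions.

In this paper we show that the exceptions make up a constant fraction
of the class. Our main result, Theorem~\ref{thm:main}, gives constants
$c$ and $\varepsilon>0$ such that for all large $n$:
\begin{itemize}
\item one predictor of complexity at most $n+c$ learns all of $\CC_n$;
\item at least $\varepsilon|\CC_n|$ sequences in $\CC_n$ are learnt by
no predictor of complexity at most $n-c$.
\end{itemize}
This strengthens Lemma~4.2 and Theorems~4.3 and~6.1 of \cite{Legg} at
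once, and it is optimal apart from the values of the constants. We then
extend it to intermediate levels of difficulty, to randomised
predictors and to formal systems.

\section{Preliminaries}

Let $\BBB:=\{0,1\}$. Strings are finite, sequences are infinite, and
$\omega_{1:t}$ consists of the first $t$ symbols of $\omega$. Strings
are ordered by length and then lexicographically, starting from the
empty string $\lambda$. Two sequences are \emph{variants} of each other
if they differ in finitely many places. Logarithms are to base 2.

\begin{definition}
A {\bf monotone machine} $V$ has a one-way binary input tape, a one-way
binary output tape and work tapes. We write $V(q)=\omega$ if, on inputs
beginning with $q$, it reads exactly $q$ and writes the sequence
$\omega$. A monotone machine $\UU$ is {\bf universal} if every $V$ has
a code $v\in\BBB^*$ such that, on any input $vX$, the machine $\UU$
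reads $v$ followed by exactly the bits that $V$ reads on input $X$, and
writes the same output as $V$.
\end{definition}

We fix a universal $\UU$. Constants may depend on it.

\begin{definition}
The {\bf complexity} of a sequence is
$K(\omega):=\min\{|q|:\UU(q)=\omega\}$, and
$\CC_n:=\{\omega:K(\omega)\le n\}$.
\end{definition}

If a fixed algorithm transforms a sequence $\alpha$ into a sequence
$\beta$, then running it alongside $\UU$ shows that
\begin{equation}\label{eq:transform}
K(\beta)\le K(\alpha)+O(1).
\end{equation}
A number $m\ge1$ has a self-delimiting code of at most $2\log m+1$
bits. We write $\KP(k\mid n)$ for the usual conditional prefix
complexity of numbers \cite{LV}.

\begin{definition}
A {\bf predictor} is a total computable function $p:\BBB^*\to\BBB$. Its
{\bf table} is the sequence $p(\lambda)p(0)p(1)p(00)\ldots$, and $K(p)$
is the complexity of its table.
\end{definition}

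Legg does not specify how a predictor and its argument are coded
together. Measuring the table puts predictors and sequences on the same
scale, and by (\ref{eq:transform}) his two conversions between them
\cite[Lemmas 3.1 and 3.3]{Legg} then cost $O(1)$ bits, as he requires.
An ordinary self-delimiting description of $p$ yields a description of
its table, so our lower bounds hold for such descriptions too.

Any string or sequence $T$ can be read as a possibly unfinished table.
We write $T[x]$ for its entry at $x$, and call $T$ \emph{$t$-complete}
if it has entries for all strings of length at most $t$.

\begin{definition}
A function $p:\BBB^*\to\BBB$ {\bf errs} on $\omega$ at time $t$ if
$p(\omega_{1:t})\ne\omega_{t+1}$. It {\bf learns} $\omega$ if it errs
only finitely often. The sequence $\omega$ {\bf defeats} $p$ if
\[
\limsup_{T\to\infty}\frac1T\,
\bigl|\{t<T: p\text{ errs on }\omega\text{ at time }t\}\bigr|=1 .
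\]
Following Legg, $\dot K(\omega)$ is the least complexity of a predictor
that learns $\omega$, and $\dot K(S)$ is the least complexity of one
that learns every sequence in the set $S$.
\end{definition}

Predictors whose tables are variants agree on all long strings, so they
learn the same sequences. The predictor $x\mapsto\omega_{|x|+1}$ shows
that $\dot K(\omega)\le K(\omega)+O(1)$.

Finally, a \emph{family} $G$ is an algorithm which, given a finite
parameter $u$, writes a string or a sequence $G(u)$ symbol by symbol.
A partial function $\phi$ is \emph{limit computable} if there is a total
computable map $(s,u)\mapsto\phi_s(u)$ such that, whenever $\phi(u)$ is
defined, $\phi_s(u)=\phi(u)$ for all large $s$.

\section{Counting and naming programs}

To obtain bounds with constant precision we need to know how the number
of programs grows. For halting self-delimiting programs this is
classical \cite{Chaitin}. A monotone machine may read another bit at
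any time, so it needs a separate argument.

Call a string $x$ \emph{open} for a machine if, on inputs beginning
with $x$, the machine reads more than $|x|$ bits. The open strings form
a computably enumerable set which is closed under taking prefixes. A
\emph{program} is a string that is not open, although all its proper
prefixes are. Thus every $q$ with $\UU(q)=\omega$ is a program, but a
program may also have finite output.

Let $q_1,q_2,\ldots$ be the programs of $\UU$ in order, and let $N_n$
be the number of them of length at most $n$. Then $|\CC_n|\le N_n$. The
enumeration of open strings settles at each length, so both
$j\mapsto q_j$ and $n\mapsto N_n$ are limit computable.

\begin{lemma}\label{lem:count}
There are positive integers $g$, $C$ and $n_0$ such that
\begin{enumerate}
\item[(i)] $N_{n+g}\ge2N_n$ for all $n$;
\item[(ii)] $N_n\ge2^n/(Cn^2)$ for all $n\ge n_0$;
\item[(iii)] $N_{n+1}\le CN_n$ for all $n\ge n_0$.
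\end{enumerate}
\end{lemma}

\begin{proof}
If $V$ has code $v$ and $q$ is a program of $V$, then $vq$ is a program
of $\UU$. For (i), take the machine that discards one input bit and
then runs $\UU$. For (ii), take the machine that reads the code of a
number $m$, reads $m$ further bits and stops, and use
$m=n-2\log n-O(1)$.

For (iii), let $e_m$ be the number of strings of length $m$ that are
open for $\UU$. For $m\ge1$ there are exactly $2e_{m-1}-e_m$ programs
of length $m$. Given $d\ge1$, define a machine $V_d$ as follows. Having
read $x$, it enumerates the open strings of $\UU$, and reads another
bit if it discovers that
\[
2^d\,\mathrm{val}(x)<e_{|x|+d}.
\]
Here $\mathrm{val}(x)$ is the number with binary digits $x$, and
$\mathrm{val}(\lambda)=0$. Since $e_{m+1}\le2e_m$, this condition passes
from a string to its prefixes. So $V_d$ has exactly
$\lceil2^{-d}e_{m+d}\rceil$ open strings of length $m$, and at least
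$2^{-d}(2e_{m+d-1}-e_{m+d})-1$ programs of length $m\ge1$. Summing, it
has at least $2^{-d}(N_{n+d}-N_d)-n$ programs of length at most $n$.

A single machine can read $d$ and then act as $V_d$, so $V_d$ has a
code of length at most $2\log d+O(1)$. Fix $d$ so large that this is at
most $d-1$. As $N_d<2^{d+1}$, we obtain
\[
N_{n+d-1}\ge2^{-d}N_{n+d}-n-2\ge2^{-d-1}N_{n+d},
\]
where the last step holds for large $n$ by (ii).
\end{proof}

The next lemma lets us pass in both directions between programs of
length $n$ and numbers of size about $N_n$. It changes finitely many
output symbols, but costs only a constant number of bits.

\begin{lemma}\label{lem:name}
\begin{enumerate}
\item[(i)] There is a family $W$ such that $W(j)$ is a variant of
$\omega$ whenever $\UU(q_j)=\omega$.
\item[(ii)] For every family $G$, limit computable $\phi$ and integer
$B\ge1$ there is a constant $c$ with the following property. If
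$0\le i<BN_n$ and $G(\phi(n,i))$ is defined and infinite, then
$\CC_{n+c}$ contains a variant of $G(\phi(n,i))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a family $G$ and guesses $u_1,u_2,\ldots$ at a parameter, we
\emph{follow the guesses} in this way. To write the $t$th symbol, find
the least $s\ge t$ such that $G(u_s)$ writes $t$ symbols within $s$
steps, and copy its $t$th symbol. Suppose that $u_s=u$ for all
$s\ge s_0$. If $G(u)$ is infinite, every search ends and the result
agrees with $G(u)$ from position $s_0$ on. If $G(u)$ is finite, so is
the result.

For (i), let $G(q)$ be the output of $\UU$ on input $q000\ldots$, and
follow guesses that converge to $q_j$.

For (ii), we may assume that $B=2^\beta$. Define a machine $V$ which
reads $\beta$ bits representing a number $b<B$, and then a string
$0^m1$. It then simulates $\UU$ on the remaining input, discarding the
output. At stage $s$, let $q$ be the string that the simulation has
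read in $s$ steps. Let $r$ be the number of strings before $q$ that
appear to be programs after $s$ steps of enumerating the open strings.
Put $u_s:=\phi_s(m+|q|,\,Br+b)$. The machine $V$ runs through all
stages and follows these guesses.

Given $i<BN_n$, write $i=B(j-1)+b$ with $0\le b<B$. Then $j\le N_n$,
and so $|q_j|\le n$. The string
\[
b\;0^{\,n-|q_j|}\,1\;q_j
\]
is a program of $V$ of length $n+\beta+1$, and on it the guesses
converge to $\phi(n,i)$ if this is defined. Adding the code of $V$
proves the claim. We note for later that every program of $V$ arises in
this way from exactly one pair $(n,i)$.
\end{proof}

As a first use, take $G(i)=0^i10^i1\ldots$, $\phi(n,i)=i$ and $B=1$.
No two of these sequences are variants, so $\CC_{n+c}$ contains at
least $N_n$ eventually periodic sequences. By
Lemma~\ref{lem:count}(iii) there is therefore $\gamma>0$ such that, for
all large $n$,
\begin{equation}\label{eq:size}
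\gamma N_n\le
\bigl|\{\omega\in\CC_n:\omega\text{ is eventually periodic}\}\bigr|
\le|\CC_n|\le N_n .
\end{equation}

\section{Prediction of all simple sequences}

We will repeatedly combine many predictors into one. The method is
prediction by enumeration, which goes back to Gold \cite{Gold} and to
Barzdin and Freivalds \cite{BF}.

\begin{lemma}\label{lem:merge}
One fixed algorithm, given access to a list of predictors
$p_0,p_1,\ldots$, computes a total function, their \emph{merge}, which
learns every sequence that some $p_i$ learns.
\end{lemma}

\begin{proof}
Form a list $p'_0,p'_1,\ldots$ in which each $p_i$ occurs infinitely
often. By recursion on $|x|$ put $p(x):=p'_e(x)$, where $e$ is the
number of errors that $p$ has made along $x$. If $p$ errs infinitely
often on $\omega$, then each $p'_e$ errs on $\omega$ at some time
$t\ge e$. Hence every $p_i$ errs infinitely often.
\end{proof}

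In particular one fixed predictor learns all eventually periodic
sequences. By (\ref{eq:size}) it learns a fraction at least $\gamma$ of
$\CC_n$ for every large $n$.

To learn the whole class we tell the predictor how many computations to
wait for, as Legg and Shen do. Lemma~\ref{lem:name} supplies this
number without a logarithmic overhead.

\begin{lemma}\label{lem:upper}
For every $n$ there is a predictor of complexity at most $n+O(1)$ that
learns every $\omega$ with $\dot K(\omega)\le n$. In particular
$\dot K(\CC_n)\le n+O(1)$.
\end{lemma}

\begin{proof}
We may assume that $n\ge n_0$. Given parameters $L$ and $h$, run
$W(1),\ldots,W(L)$ in parallel, and let $J_t$ consist of the indices of
the first $h$ of them to become $t$-complete. For $1\le j\le L$ put
$p_j(x):=W(j)[x]$ if $j\in J_{|x|}$, and $p_j(x):=0$ otherwise. Let
$G(L,h)$ be the table of the merge of these functions, written out for
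as long as the computations terminate.

Now take $L=N_n$, and let $h$ be the number of $j\le L$ for which
$W(j)$ is infinite. Then $J_t$ is found for every $t$, and for large
$t$ it consists of exactly these $j$. By Lemma~\ref{lem:name}(i), each
predictor of complexity at most $n$ agrees with some $p_j$ on all long
strings. So the merge learns every $\omega$ with $\dot K(\omega)\le n$.
Lemma~\ref{lem:name}(ii), with $\phi(n,h)=(N_n,h)$ and $B=2$, gives a
variant of its table of complexity at most $n+O(1)$. The last claim
follows from $\dot K(\omega)\le K(\omega)+O(1)$.
\end{proof}

\section{Hard to predict sequences are common}

A sequence that contradicts a would-be predictor has to wait for its
prediction, and if none comes the sequence never continues. Legg
constructs a hard sequence by telling its generator how many short
predictors are total. That advice takes up nearly the whole program, so
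the method produces few sequences.

We use no advice. Instead, many generators take turns at waiting for
each candidate, and a turn begins only when the previous one has ended.
A candidate that stops answering then traps just one generator. The
idea of risking only one of many successive trials comes from the
fireworks argument, presented by Rumyantsev and Shen \cite{RS}
following G\'acs. The timing is a delayed diagonalisation in the manner
of Ladner \cite{Ladner}. Here the turns repeat cyclically, so that one
finite seed serves for infinitely many attacks on every candidate.

\begin{lemma}\label{lem:turns}
There is a family $H$ with the following property. For all $M>L\ge1$,
at least $M-L$ of the numbers $a\in\{0,\ldots,M-1\}$ can be designated
\emph{good} in such a way that, for all $z,z'\in\NNN$:
\begin{enumerate}
\item[(i)] $H(L,M,a,z)$ is infinite if and only if $a$ is good;
\item[(ii)] if $a$ is good, every variant of $H(L,M,a,z)$ defeats every
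predictor whose table is a variant of one of $W(1),\ldots,W(L)$;
\item[(iii)] if $a$ and $a'$ are good and $z\ne z'$, then
$H(L,M,a,z)$ and $H(L,M,a',z')$ are not variants.
\end{enumerate}
\end{lemma}

\begin{proof}
We first define a schedule. For $1\le j\le L$ put $t_{j,0}:=j$. Given
$t_{j,r}$, let $t_{j,r+1}$ be the least $t>t_{j,r}$ such that
$t\equiv j\pmod{L+1}$ and $W(j)$ becomes $(t_{j,r}+1)!$-complete within
$t$ steps. If there is no such $t$, the schedule of $j$ ends at
$t_{j,r}$. Given $t$, we can decide whether $t=t_{j,r}$ for some $j$
and $r$, and find this unique pair, by running $W(1),\ldots,W(L)$ for
$t$ steps each.

The schedule of $j$ is infinite if $W(j)$ is infinite. Otherwise it has
a last term $t_{j,r_j}$. Call $a$ good if $a\not\equiv r_j\pmod M$ for
every $j\le L$ with $W(j)$ finite. This excludes at most $L$ values of
$a$.

Let $y_0,y_1,\ldots$ be a computable list of strings with $|y_l|\le l$
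in which every string occurs infinitely often. The output
$H(L,M,a,z)$ is written in rounds $t=1,2,\ldots$, where round $t$ fills
the block of positions $t!,\ldots,(t+1)!-1$. There are three cases.
\begin{itemize}
\item Suppose that $t=(L+1)u$ for some $u$. Fill the block with ones if
$z+1$ divides $u$, and with zeros otherwise.
\item Suppose that $t=t_{j,r}$ with $r=lM+a$ for some $l\ge0$. Wait
until $W(j)$ is $(t+1)!$-complete. Then at each position of the block
write $1-W(j)[x]$, where $x$ is the output so far with its first
$|y_l|$ symbols replaced by $y_l$. The replacement affects only earlier
blocks, since $|y_l|\le r<t$.
\item In all other rounds fill the block with zeros.
\end{itemize}

The wait in round $t_{j,r}$ ends exactly if $t_{j,r+1}$ is defined.
Hence all rounds finish exactly if $a$ is good, which proves (i). For
$z\ne z'$ the multiples of $z+1$ and of $z'+1$ differ in infinitely many
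places, so the first case gives (iii).

For (ii), let $a$ be good, and let the table of $p$ be a variant of
$W(j)$ with $j\le L$. Any variant $\omega$ of $H(L,M,a,z)$ is obtained
by replacing an initial segment with a string $y$ of the same length.
The schedule of $j$ is infinite, and $y_l=y$ for infinitely many $l$.
For each such $l$, every position $i$ in the block of round
$t=t_{j,lM+a}$ satisfies
\[
\omega_i=1-W(j)[\omega_{1:i-1}].
\]
When $t$ is large the right side equals $1-p(\omega_{1:i-1})$. Then $p$
errs throughout the block, and its error frequency at the end of the
block is at least $t/(t+1)$. So $\omega$ defeats $p$.
\end{proof}

With twice as many generators as candidates, at least half of the
generators survive. Doubling their number costs only a constant number
of bits, and this gives the main result.

\begin{theorem}\label{thm:main}
There are constants $c$ and $\varepsilon>0$ such that for all
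sufficiently large $n$:
\begin{enumerate}
\item[(i)] some predictor $p$ with $K(p)\le n+c$ learns every sequence
in $\CC_n$;
\item[(ii)] at least $\varepsilon|\CC_n|$ sequences in $\CC_n$ defeat
every predictor $p$ with $K(p)\le n-c$.
\end{enumerate}
In particular, $\dot K(S)=n+O(1)$ for every $S\subseteq\CC_n$ with
$|S|>(1-\varepsilon)|\CC_n|$.
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{lem:upper}. For (ii), apply
Lemma~\ref{lem:name}(ii) to the family $H$ with
\[
B=2,\qquad \phi(m,i)=(N_m,\,2N_m,\,i,\,i),
\]
and let $c_1$ be the resulting constant. Let $m\ge n_0$. At least $N_m$
values of $i<2N_m$ are good, and for each of them $\CC_{m+c_1}$
contains a variant of $H(\phi(m,i))$. These variants are distinct by
Lemma~\ref{lem:turns}(iii). A predictor of complexity at most $m$ has
table $\UU(q_j)$ for some $j\le N_m$, so all of the variants defeat it,
by Lemmas~\ref{lem:name}(i) and~\ref{lem:turns}(ii).

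Now put $m=n-c_1$. By Lemma~\ref{lem:count}(iii),
\[
N_m\ge C^{-c_1}N_n\ge C^{-c_1}|\CC_n|.
\]
Take $\varepsilon=C^{-c_1}$, and $c\ge c_1$ large enough for (i). The
last claim holds because such a set $S$ contains one of the sequences
in (ii).
\end{proof}

We call the sequences in (ii) the \emph{hard} members of $\CC_n$. Each
of them has $\dot K(\omega)=n+O(1)$ and $K(\omega)=n+O(1)$. So, with
constant probability, a single sequence drawn uniformly from $\CC_n$
needs as complex a predictor as the whole class does, up to an additive
constant.

On no machine can the hard fraction tend to 1, because of the
eventually periodic sequences in (\ref{eq:size}). It can however exceed
any given constant below~1.

\begin{theorem}\label{thm:most}
For every $\delta\in(0,1)$ there is a universal machine for which
Theorem~\ref{thm:main} holds with $\varepsilon=1-\delta$.
\end{theorem}

\begin{proof}
Let $V$ be the machine that Lemma~\ref{lem:name}(ii) provides in the
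previous proof. It has $2N_m$ programs of length $m+2$ for each $m$,
and no others. At least $N_m$ distinct sequences are produced by the
programs of length $m+2$, and every sequence they produce defeats all
$p$ with $K(p)\le m$.

Fix $\ell$. Let $\UU'$ run $V$ after reading $1$, run $\UU$ after
reading $0^{\ell+3}$, and halt if the input begins in any other way.
This machine is universal. For $n=m+3$ at least $N_m$ sequences have
$\UU'$-complexity at most $n$. Any of them that fails to defeat some
$p$ with $K(p)\le m-\ell$ comes from a program of $\UU$ of length at
most $m-\ell$, or from a program of $V$ of length less than $m-\ell+2$.
By Lemma~\ref{lem:count}(i) the number of these is at most
\[
N_{m-\ell}+2\sum_{j<m-\ell}N_j\le(1+4g)N_{m-\ell}
\le(1+4g)\,2^{-\lfloor\ell/g\rfloor}N_m .
\]
Choose $\ell$ so that this is at most $\delta N_m$. Complexities on
$\UU$ and $\UU'$ differ by at most a constant, so part (ii) follows for
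$\UU'$. Part (i) holds for every universal machine.
\end{proof}

Between the trivial sequences and the hard ones, every level of
difficulty is well represented.

\begin{theorem}\label{thm:levels}
There are constants $c$ and $\varepsilon>0$ such that, whenever
$c\le k\le n-c$, at least
\[
\varepsilon\,2^{-\KP(k\mid n)}\,|\CC_n|
\]
sequences $\omega\in\CC_n$ defeat every predictor of complexity at most
$k$ and yet satisfy $\dot K(\omega)\le k+c$.
\end{theorem}

\begin{proof}
For $k\le m$ we have $\KP(k\mid m)\le2\log(m-k+1)+O(1)$ and
$N_m\ge2^{\lfloor(m-k)/g\rfloor}N_k$. Hence there is an integer $B$
such that
\[
X_{k,m}:=BN_m2^{-\KP(k\mid m)}\ge2N_k\qquad\text{for all }k\le m.
\]
Consider the descriptions $w$ on which the machine defining $\KP$ halts
given $m$. They are prefix-free, so the intervals
$[0.w,\,0.w+2^{-|w|})$ are disjoint. If $i/(BN_m)$ lies in the interval
of a description of $k$, put
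\[
\phi(m,i):=(N_k,\,2N_k,\,i\bmod2N_k,\,i).
\]
This partial function is limit computable: first the guess at $N_m$
settles, then $w$ is found, and then the guess at $N_k$ settles. Let
$c_1$ be the constant of Lemma~\ref{lem:name}(ii) for $H$, $\phi$ and
$B$.

Let $n_0\le k\le m$. The interval of a shortest description of $k$
accounts for at least $\lfloor X_{k,m}\rfloor$ consecutive values of
$i$. These include at least
$\lfloor X_{k,m}/(2N_k)\rfloor\ge X_{k,m}/(4N_k)$ disjoint complete
systems of residues modulo $2N_k$, and each system has at least $N_k$
good residues. As in Theorem~\ref{thm:main}, we obtain at least
$X_{k,m}/4$ distinct sequences in $\CC_{m+c_1}$ that defeat every
predictor of complexity at most $k$.

Each of them is a variant of some $H(N_k,2N_k,a,z)$ with $a$ good. Let
$G(L,M,a)$ be the table of the merge, over all $z\in\NNN$, of the
functions
\[
x\mapsto H(L,M,a,z)_{|x|+1}.
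\]
For good $a$ all these functions are total, and their merge learns
every variant of every $H(L,M,a,z)$. Lemma~\ref{lem:name}(ii), applied
to $G$ and the map $(k,a)\mapsto(N_k,2N_k,a)$ with $a<2N_k$, shows that
our sequences have $\dot K(\omega)\le k+c_2$ for a constant $c_2$.

Finally put $m=n-c_1$ and $c=\max\{n_0,c_1,c_2\}$. The count has the
stated form because $\KP(k\mid m)\le\KP(k\mid n)+O(1)$ and
$N_m\ge C^{-c_1}|\CC_n|$.
\end{proof}

For example, a constant fraction of $\CC_n$ has
$\dot K(\omega)=n/2+O(1)$, and another constant fraction has
$\dot K(\omega)=\sqrt n+O(1)$. Since $\KP(k\mid n)\le\log n+O(1)$,
every window $k<\dot K(\omega)\le k+c$ in the stated range holds a
fraction $\Omega(1/n)$. This is the right order for most $k$. Each
sequence lies in at most $c$ windows, so at most $n/100$ windows can
hold a fraction above $100c/n$.

\section{Two weaker goals for prediction}

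Could random choices replace a long program? Feed fair coin tosses to
$\UU$ and read its output as a table. Let $\dot M(\omega)$ be the
probability that the table is infinite and that the function it defines
learns $\omega$. This allows infinitely many tosses, so the function
need not be computable, and it allows failure to be total with positive
probability.

For betting strategies, randomisation of this kind adds power, as
Bienvenu, Delle Rose and Steifer have shown \cite{BDS}. For learning it
achieves little more than guessing a program. The proof combines a
rounded halting probability, a device also used in \cite{BDS}, with the
majority vote of de Leeuw, Moore, Shannon and Shapiro \cite{LMSS}.

\begin{theorem}\label{thm:random}
For every $n\ge n_0$ there is a predictor of complexity at most
$n+O(1)$ that learns every $\omega$ with $\dot M(\omega)>1/N_n$.
Consequently, if $\dot K(\omega)=k<\infty$, then
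\[
2^{-k}\le\dot M(\omega)\le O(k^2\,2^{-k}).
\]
\end{theorem}

\begin{proof}
Let $\mu$ be the fair coin measure on inputs, and let $E_t$ be the set
of inputs on which the output of $\UU$ is $t$-complete. These sets
decrease to the set $E$ of inputs with infinite output, and
$\mu(E)>0$. Put $L=N_n$, and choose the integer $0\le h<L$ with
\[
h/L<\mu(E)\le(h+1)/L .
\]
The set $E_t$ is an enumerable union of cylinders, on each of which the
table entries for strings of length at most $t$ are fixed. Given $L$,
$h$ and $t$, enumerate these cylinders until their union $A_t$ has
measure greater than $h/L$.

For $u\in\NNN$ and $x\in\BBB^t$, define $p_u(x)$ by a vote weighted by
$\mu$, with ties going to~0. The voters are the inputs in $A_t$ whose
table $T$ satisfies $T[x_{1:i}]=x_{i+1}$ for all $u\le i<t$, and each
votes for $T[x]$. These predictors are total and uniformly computable
from $(L,h)$. By Lemma~\ref{lem:name}(ii), a variant of the table of
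their merge has complexity at most $n+O(1)$.

Suppose that $\dot M(\omega)>1/L$. Let $S_u\subseteq E$ consist of the
inputs whose table makes no error on $\omega$ from time $u$ on. Then
$\mu(S_u)$ increases to $\dot M(\omega)$, so we can fix $u$ with
$\mu(S_u)>1/L$. On $\omega_{1:t}$ with $t\ge u$, the correct votes weigh
at least
\[
\mu(S_u\cap A_t)\ge\mu(S_u)-\mu(E_t)+h/L ,
\]
and the right side tends to a limit of at least $\mu(S_u)-1/L>0$. An
input votes wrongly at time $t$ only if $t$ is its first error from
time $u$ on. These events are disjoint for different $t$, so the weight
of the wrong votes tends to 0. Thus $p_u$ learns $\omega$, and so does
the merge.

For the last claim, a shortest program for a predictor that learns
$\omega$ gives $\dot M(\omega)\ge2^{-k}$. For large $k$ the first claim
gives $\dot M(\omega)\le1/N_{k-O(1)}$, and Lemma~\ref{lem:count}(ii)
applies. The remaining values $k\ge1$ are absorbed in the constant.
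\end{proof}

A randomised predictor with a $k$-bit description is a fixed input
prefix of length $k$ followed by coin tosses. It succeeds on $\omega$
with probability at most $2^k\dot M(\omega)$. On each hard member of
$\CC_n$ this is $O(n^2\,2^{k-n})$.

A second relaxation is to ask only that at each late time the predictor
be right on most sequences, allowing the exceptions to change with
time. This goal can be met by a short program.

\begin{theorem}\label{thm:step}
Let $n$ be large and $0\le d\le n$. Consider the predictors which, at
every sufficiently late time, err on at most $2^{-d}|\CC_n|$ members of
$\CC_n$. Their least complexity is $d\pm O(\log n)$.
\end{theorem}

\begin{proof}
Let $L=N_n$, and let $h$ be the number of $j\le L$ with $W(j)$
infinite. By (\ref{eq:size}) there is an integer $D=d+O(1)$ with
$2^{-D}L\le2^{-d}|\CC_n|$. Put $f=\lfloor2^Dh/L\rfloor$ and
$h'=\lceil2^{-D}fL\rceil$, so that $0\le h-h'<2^{-D}L$.

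On input $x\in\BBB^t$, select the first $h'$ of $W(1),\ldots,W(L)$ to
write $t+1$ symbols. Among them take one whose first $t$ symbols have
the longest common suffix with $x$, and predict its next symbol. If
$h'=0$, predict 0. This predictor is total. A machine can read $n$, $D$
and $f$ and then follow guesses at $(L,h')$, as in
Lemma~\ref{lem:name}. So a variant of the table has complexity at most
$d+O(\log n)$.

For each $\omega\in\CC_n$ fix $j(\omega)\le L$ with
$\UU(q_{j(\omega)})=\omega$. These indices are distinct. For large $t$
only infinite outputs are selected, so at most $h-h'$ of the indices
$j(\omega)$ are left out. Let $W(j(\omega))$ agree with $\omega$ beyond
position $t_0$. For large $t$, any of the finitely many infinite $W(j)$,
$j\le L$, that agrees with $\omega$ on positions $t_0+1,\ldots,t$
agrees with it at all later positions. So for large $t$ the prediction
on $\omega$ is right whenever $j(\omega)$ is selected. This proves the
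upper bound.

Conversely, let $p$ have the stated property, and put
$m=n-K(p)-\lceil2\log n\rceil-c$ for a large constant $c$. If $m\ge1$,
then for each $y\in\BBB^m$ the sequence that starts with $y$ and then
always contradicts $p$ lies in $\CC_n$. Hence
$2^m\le2^{-d}|\CC_n|<2^{n+1-d}$. Thus $m<n+1-d$, which is also true if
$m\le0$, and so $K(p)\ge d-O(\log n)$.
\end{proof}

Fix a tolerance $\delta>0$ smaller than the $\varepsilon$ of
Theorem~\ref{thm:main}. Being right on a fraction $1-\delta$ of $\CC_n$
at every late time takes $O(\log n)$ bits, while learning a fraction
$1-\delta$ takes $n+O(1)$ bits. This also explains why the generators
of Lemma~\ref{lem:turns} have to take turns. Against a suitable short
predictor, only a small fraction of them can cause an error at the same
late time.

\section{The limits of provable prediction}

Legg \cite[Theorem 7.1]{Legg} shows that for large $n$ a formal system
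cannot prove of any predictor that it learns all of $\CC_n$. This
leaves open that such a predictor could be proved total, or proved to
learn almost all of $\CC_n$. Theorem~\ref{thm:main} excludes both.

By a \emph{sound system} we mean a deductively closed, computably
enumerable set $\FF$ of true sentences of arithmetic. (Legg's argument
also uses the truth of what is proved.) Let $K(\FF)$ be the least
complexity of a sequence that lists $\FF$ in a fixed prefix-free code.
Let $\mathrm{Tot}(e)$ be the sentence saying that machine $e$ outputs a
bit on every input string. We say that $\FF$ \emph{certifies} a
predictor $p$ if, for some machine $e$ computing $p$, the sentence
$\mathrm{Tot}(e)$ follows from $\FF$ together with all true $\Pi_1$
sentences. Thus every true statement that a given computation does not
halt may be used as an axiom, and $e$ may be of any length.

\begin{theorem}\label{thm:proof}
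There are constants $c$ and $\varepsilon>0$ such that for every sound
system $\FF$ and every $n\ge K(\FF)+c$, at least $\varepsilon|\CC_n|$
sequences in $\CC_n$ are learnt by no predictor that $\FF$ certifies.
Conversely, for every $n$ some sound system with $K(\FF)\le n+c$
certifies a predictor that learns all of $\CC_n$.
\end{theorem}

\begin{proof}
We use Kreisel's observation that true $\Pi_1$ axioms add no provably
total functions. To each theorem of $\FF$ of the form
\[
\psi_1\wedge\cdots\wedge\psi_r\to\mathrm{Tot}(e),
\]
with $r\ge1$ and each $\psi_i$ a $\Pi_1$ sentence, attach the following
function. On input $x$, run $e$ while searching for a counterexample to
some $\psi_i$. If $e$ outputs a bit first, return that bit. If a
counterexample appears first, return 0. By soundness this function is
total. If all the $\psi_i$ are true, it is the function computed by
$e$. To every other theorem attach the constant function 0.

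This list contains every certified predictor, and a fixed algorithm
obtains the table of its merge from any listing of $\FF$. By
(\ref{eq:transform}), every sequence learnt by a certified predictor
has $\dot K(\omega)\le K(\FF)+O(1)$. For $c$ large enough this excludes
all hard members of $\CC_n$, which proves the first claim.

For the converse, Lemma~\ref{lem:upper} gives a program $q$ of length
at most $n+O(1)$ for the table of a predictor $p$ that learns $\CC_n$.
For a string $y$, let $e_y$ be the machine which on input $x$ simulates
$\UU$ on $y$ until the entry for $x$ appears, and returns it. If $\UU$
first tries to read beyond $y$, then $e_y$ returns~0. Every proper
prefix of $q$ is open, so $e_y$ is total for each prefix $y$ of $q$.
Moreover $e_q$ computes $p$.

Let $\FF$ be the consequences of Peano arithmetic and the sentences
$\mathrm{Tot}(e_y)$ for these prefixes. This system is sound and
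certifies $p$. A monotone machine can list $\FF$ by simulating $\UU$ on
$q$ and adding an axiom for each prefix as it is read. Hence
$K(\FF)\le|q|+O(1)$.
\end{proof}

\section{Discussion}

Legg's theorem might have been read as a statement about rare diagonal
sequences. We have seen that a constant fraction of all sequences of
complexity at most $n$ are as hard to learn as their complexity allows.
A fixed predictor already learns a constant fraction of the class.
Another constant fraction stays out of reach until the predictor has
$n-O(1)$ bits, and a constant number of further bits is then enough for
everything. The same threshold governs the size of the formal system
needed to certify a successful predictor.

The value of $\varepsilon$ depends on the reference machine. Our proof
for an arbitrary machine gives a small value, while
Theorem~\ref{thm:most} gives machines on which it is close to 1. Also,
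as throughout Legg's model, predictors must answer on every input. If
they need only answer on prefixes of the target, then $O(\log n)$ bits
suffice to learn $\CC_n$. One waits until some input of length at most
$n$ makes $\UU$ extend the data and predicts accordingly, so that each
error eliminates a candidate. This is a simple case of learning with a
bound on program size, as studied by Freivalds and Wiehagen \cite{FW}.

Two quantitative questions remain. Theorem~\ref{thm:random} determines
$\dot M(\omega)$ only to within a factor $O(k^2)$, and
Theorem~\ref{thm:levels} has been matched by an upper bound for most
levels $k$, but not for all of them.

\begin{thebibliography}{99}

\bibitem{BF} J.~M. Barzdin and R.~V. Freivalds. On the prediction of
general recursive functions. \emph{Soviet Mathematics Doklady},
13:1224--1228, 1972.

\bibitem{BDS} L.~Bienvenu, V.~Delle Rose and T.~Steifer. Probabilistic
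vs deterministic gamblers. arXiv:2112.04460, 2021.

\bibitem{Chaitin} G.~J. Chaitin. A theory of program size formally
identical to information theory. \emph{Journal of the ACM},
22:329--340, 1975.

\bibitem{FW} R.~Freivalds and R.~Wiehagen. Inductive inference with
additional information. \emph{Elektronische Informationsverarbeitung
und Kybernetik}, 15:179--185, 1979.

\bibitem{Gold} E.~M. Gold. Language identification in the limit.
\emph{Information and Control}, 10:447--474, 1967.

\bibitem{Ladner} R.~E. Ladner. On the structure of polynomial time
reducibility. \emph{Journal of the ACM}, 22:155--171, 1975.

\bibitem{LMSS} K.~de Leeuw, E.~F. Moore, C.~E. Shannon and N.~Shapiro.
Computability by probabilistic machines. In \emph{Automata Studies},
pages 183--212. Princeton University Press, 1956.

\bibitem{Legg} S.~Legg. Is there an elegant universal theory of
prediction? In \emph{Algorithmic Learning Theory}, 2006. Results are
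numbered as in arXiv:cs/0606070.

\bibitem{Leshem} A.~Leshem. Universal individual-sequence prediction
with a primitive-recursive superpredictor. arXiv:2607.25712, 2026.

\bibitem{LV} M.~Li and P.~M.~B. Vit\'anyi. \emph{An Introduction to
Kolmogorov Complexity and Its Applications}. Springer, 2nd edition,
1997.

\bibitem{RS} A.~Rumyantsev and A.~Shen. Probabilistic constructions of
computable objects and a computable version of Lov\'asz local lemma.
arXiv:1305.1535, 2013.

\bibitem{Shen} A.~Shen. Complexity of majorants. arXiv:2004.02844,
2020.

\bibitem{Solomonoff} R.~J. Solomonoff. Complexity-based induction
systems: comparisons and convergence theorems. \emph{IEEE Transactions
on Information Theory}, 24:422--432, 1978.

\bibitem{Sterkenburg} T.~F. Sterkenburg. \emph{Universal Prediction: A
Philosophical Investigation}. PhD thesis, University of Groningen,
2018.

\bibitem{Vyugin} V.~V. V'yugin. Non-stochastic infinite and finite
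sequences. \emph{Theoretical Computer Science}, 207:363--382, 1998.

\end{thebibliography}

\end{document}
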